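# Global or Universal: A Dichotomy for Subproblem Solvers in Nonconvex Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent primal and dual decomposition algorithms for nonconvex problems accept any stationary point of each subproblem. We ask which rules for selecting these points make the master algorithm follow the gradient of a single function. For solvers without memory, we prove a dichotomy. Either the solver finds a global minimizer of almost every subproblem, or the master direction can approximate every continuous vector field on open sets of instances. In the second case, the algorithms can follow arbitrary flows, and solving the master problem to constant accuracy is PPAD-hard. We then show that warm starts do not repair dual decomposition. With quadratic blocks, every warm-started solver can be made to simulate an arbitrary continuous map. Restarting from the best stored point, in contrast, restores concavity in the limit.

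## I. Introduction

Decomposition splits a large problem into subproblems and coordinates them through a few shared quantities. Primal decomposition adjusts coupling variables, and dual decomposition adjusts the multipliers of coupling constraints [2]. When the subproblems are solved globally, their responses add up to a generalized gradient of one master function. This fact underlies the convex theory as well as nonconvex algorithms based on the Shapley–Folkman lemma [3], [4].

Zhai, Cui, and Tsang [1] remove the need for global solutions. Their algorithms, PD-A and DD-A, insert an arbitrary stationary point of each subproblem into the usual gradient formula. They show that this formula is exact along a smooth branch of stationary points [1, Theorems 1 and 3]. They also prove convergence results when all iterates remain near one nondegenerate stationary point [1, Theorems 2 and 4].

Other work also controls the branches. Lou et al. [5] observe that switching between branches can disrupt primal decomposition, and they use warm starts to prevent it. In bilevel optimization, Arbel and Mairal [6] and Bolte et al. [7] impose Morse-type conditions under which branches persist. Jiang et al. [8] smooth the output of a prescribed lower-level algorithm.

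These results leave the following question open: *which subproblem solvers preserve the gradient structure of the master problem when the branches do switch?* One might expect a good local solver, such as the best of many descent runs, to preserve at least part of it. To our knowledge, this question has not been studied. Our contributions are as follows.

1) We classify the stateless solvers for polynomial subproblems on a convex body, assuming only that their mean response is continuous almost everywhere. Each is either global or universal, where universal means that its master direction approximates every vector field (Theorem 1).

2) For every nonglobal solver in this class, we prove that the primal and dual master problems are PPAD-hard at constant accuracy (Theorem 2). The obstruction is therefore independent of the master algorithm.

3) We prove that DD-A with any warm-started solver can simulate arbitrary maps (Theorem 3). We complement this with a simple restart rule that prevents such behavior (Statement 1).

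Several earlier ideas are related. The Sonnenschein–Mantel–Debreu theorem [9] obtains arbitrary aggregate demand from globally optimizing agents through income effects, which are absent here. Alberti [10] shows that any vector field agrees with a gradient outside a small set, and Andrade et al. [11] obtain arbitrary dynamics from learning in games. Our Lemma 1 is a relative of the monotonicity, curl, and maximality conditions of mechanism design [12]–[14]. The new feature is that the solver is arbitrary and fixed in advance, and only the problem data are designed.

Section II fixes the setting. Sections III and IV treat solvers without and with memory. Sections V–VII contain comparisons, examples, and conclusions. The proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $e_j$ is the $j$-th coordinate vector, and $\operatorname{P}_{\mathcal Y}$ is the projection onto $\mathcal Y$. "Almost every" (a.e.) refers to Lebesgue measure.

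## II. Preliminaries

Fix a compact convex set $\mathcal X\subset\mathbb R^n$ with nonempty interior and an integer $d\ge2$. Let $\mathcal F$ be the space of polynomials of degree at most $d$. We identify $p\in\mathcal F$ with its coefficient vector in $\mathbb R^N$, so that $p(x)=p^T\varphi(x)$ for the vector $\varphi$ of monomials. Fix an affine function $\ell\in\mathcal F$ with $\ell(\mathcal X)=[0,1]$.

**Definition 1 (Stationary Point).** A point $x\in\mathcal X$ is stationary for $p$ if $\nabla p(x)^T(x'-x)\ge0$ for all $x'\in\mathcal X$.

**Definition 2 (Instance).** A block is a pair $(f,h)\in\mathcal F\times\mathcal F^m$. We also write it as $(f,H)$, where the columns of $H\in\mathbb R^{N\times m}$ are the components of $h$. An instance is a list of $I$ blocks, viewed as a point of $\mathbb R^{IN(m+1)}$.

Let $L_i(x,\lambda)\triangleq f_i(x)+\lambda^Th_i(x)$, so that $L_i(\cdot,\lambda)=f_i+H_i\lambda$. An instance defines two problems:

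$$\mathcal P^{dd}:\ \min_{x_i\in\mathcal X}\ \sum_i f_i(x_i)\quad\text{s.t.}\quad\sum_i h_i(x_i)=0,$$

$$\mathcal P^{pd}:\ \min_{x_i\in\mathcal X,\ y\in\mathcal Y}\ \sum_i L_i(x_i,y),$$

where $\mathcal Y\subset\mathbb R^m$ is a box. Both are special cases of the problems in [1], so our negative results apply to the general formulations there.

At iteration $k$, the algorithms of [1] obtain stationary points $x_i^{(k)}$ of $L_i(\cdot,\lambda^{(k)})$ or $L_i(\cdot,y^{(k)})$. They then form $g^{(k)}\triangleq\sum_ih_i(x_i^{(k)})$ and update

$$\text{DD-A:}\quad\lambda^{(k+1)}=\lambda^{(k)}+\gamma^{(k)}g^{(k)}/\tau,\tag{1}$$

$$\text{PD-A:}\quad y^{(k+1)}=y^{(k)}+\gamma^{(k)}\big(\operatorname{P}_{\mathcal Y}(y^{(k)}-g^{(k)}/\tau)-y^{(k)}\big).\tag{2}$$

Throughout, $\tau>0$, $\gamma^{(k)}\in(0,1]$, $\gamma^{(k)}\to0$, and $\sum_k\gamma^{(k)}=\infty$.

## III. Stateless Solvers

### A. Problem Formulation

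**Definition 3 (Stateless Solver).** A stateless solver $S$ assigns to each $p\in\mathcal F$ a possibly random stationary point $S(p)$, whose distribution is a Borel function of $p$. Its mean response is $\omega(p)\triangleq\mathbb E\,\varphi(S(p))$. The solver is *global* if $p^T\omega(p)=\min_{\mathcal X}p$ for a.e. $p$.

Note that $u^T\omega(p)=\mathbb E\,u(S(p))$ for every $u\in\mathcal F$. The mean of $g^{(k)}$ is thus given by the *master field*

$$G(\lambda)\triangleq\sum_iH_i^T\omega(f_i+H_i\lambda).$$

For deterministic $S$, this is exactly the vector that [1] uses as the master gradient.

**Assumption 1.** The function $\omega$ is continuous at a.e. $p$.

This assumption allows jumps between branches. It holds, for example, for every deterministic semialgebraic solver, for the best of finitely many such solvers, and for finite mixtures of them.

**Definition 4 (Universality).** For compact $\mathcal K\subset\mathbb R^m$, let $\mathcal C(\mathcal K)$ be the set of continuous fields $v:\mathcal K\to\mathbb R^m$ with the following property. For every $\epsilon>0$, there are $I$, $c>0$, and a nonempty open set of instances with $I$ blocks, all satisfying

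$$\sup_{\lambda\in\mathcal K}\|G(\lambda)/c-v(\lambda)\|\le\epsilon.$$

The solver is *universal* if $\mathcal C(\mathcal K)$ contains all continuous fields, for all $m$ and $\mathcal K$.

The factor $c$ only rescales $\tau$ in (1) and (2).

### B. The Dichotomy and Its Theoretical Analysis

Let $\rho_\delta$ be a smooth probability density supported in the ball of radius $\delta$ about $0\in\mathbb R^N$. Define

$$\omega_\delta(p)\triangleq\int\omega(p+a)\rho_\delta(a)\,da,$$

and let $J_\delta$ be its Jacobian. For a global solver, $J_\delta$ is symmetric and negative semidefinite. The first lemma shows that either property alone forces global optimality.

**Lemma 1.** Suppose that Assumption 1 holds and $S$ is not global. Then:

1. $J_\delta(p)$ is nonsymmetric for some $\delta$ and $p$;
2. $u^TJ_\delta(p)u>0$ for some $\delta$, $p$, and $u$.

*Proof:* See Appendix A.

The second lemma shows that many slightly different blocks carry out this smoothing, with the solver unchanged.

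**Lemma 2.** Under Assumption 1, $\mathcal C(\mathcal K)$ is a closed convex cone in the uniform norm. It contains the field $\lambda\mapsto H^T\omega_\delta(f+H\lambda)$ for all $f$, $H$, and $\delta$.

*Proof:* See Appendix B.

**Theorem 1.** Under Assumption 1, exactly one of the following holds.

1. $S$ is global. In this case, for a.e. instance, $G$ agrees a.e. with the gradient of the concave function $q(\lambda)\triangleq\sum_i\min_{\mathcal X}L_i(\cdot,\lambda)$.
2. $S$ is universal. In this case, the instances in Definition 4 can be chosen so that $\mathcal P^{dd}$ is feasible.

*Proof:* See Appendix C.

Thus an arbitrarily small error on a set of subproblems of arbitrarily small positive measure already gives universality. Convexity of $\mathcal X$ cannot simply be dropped. On a sphere, the rule that returns a global maximizer is nonglobal, yet its master field is a gradient a.e.

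### C. Convergence and Complexity Analysis

**Corollary 1.** Let $S$ be deterministic and nonglobal, and suppose that Assumption 1 holds. Let $v$ be a Lipschitz field on $\mathbb R^m$ with flow $\phi_t$, let $\mathcal K$ be compact, and let $\bar t,\epsilon>0$. Then there are $c,\tau_0>0$ and a nonempty open set of feasible instances with the following property. If $\tau\ge\tau_0$ and $\lambda^{(k)}\in\mathcal K$, then DD-A satisfies

$$\|\lambda^{(l)}-\phi_t(\lambda^{(k)})\|\le\epsilon\quad\text{for all }l\ge k\text{ with }t\triangleq\frac c\tau\sum_{j=k}^{l-1}\gamma^{(j)}\le\bar t.$$

The same statement holds for PD-A with a sufficiently large box $\mathcal Y$.

*Proof:* See Appendix D.

If the $\epsilon$-neighborhood of $\phi_t(\mathcal K)$ lies in $\mathcal K$ for all $t\in[\bar t/2,\bar t]$, the estimate can be restarted indefinitely for large $\tau$. For example, both algorithms can circle a stable limit cycle forever when $m=2$. This is consistent with [1, Theorems 2 and 4], which assume that the iterates stay on one branch.

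We next allow any master algorithm. For $\mathcal Y=[0,1]^m$, call $y\in\mathcal Y$ *$\epsilon$-stationary* if, for all $j$,

$$y_j>0\ \Rightarrow\ G_j(y)\le\epsilon,\qquad y_j<1\ \Rightarrow\ G_j(y)\ge-\epsilon.\tag{3}$$

**Theorem 2.** Fix a nonglobal solver satisfying Assumption 1. For each problem below, there is a constant $\epsilon>0$ for which it is PPAD-hard, even on instances guaranteed to have a solution:

1. Find an $\epsilon$-stationary $y\in[0,1]^m$ for the primal master problem.
2. Find $\lambda\in\mathbb R^m$ with $\|G(\lambda)\|_\infty\le\epsilon$ for the dual master problem.

The instances have $O(m)$ blocks, drawn from a fixed finite list of types, and each block involves at most three master coordinates.

On the instances in 1), $O(m)$ rounds suffice if $S$ is replaced by an exact global solver or by a descent solver started from its previous output. In the latter case, $G(y)$ in (3) is read as $\sum_ih_i(x_i)$.

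*Proof:* See Appendix E.

The last assertion shows that the hardness comes from the selection rule, since approximate stationary points of the original problems are easy to find.

## IV. Solvers with Memory

### A. Problem Formulation

Warm starts are the usual remedy for switching. For $\mathcal P^{pd}$, descent from the previous output works well because the subproblem step and the update (2) both decrease the objective. In DD-A, the two steps move the Lagrangian in opposite directions. We study this case under a minimal definition.

**Definition 5 (Warm-Started Solver).** A warm-started solver receives a polynomial and the block's previous output. It returns that output if it is still stationary, and otherwise returns any stationary point.

Neither Assumption 1 nor any form of locality is required. When the solver does move, it may even move to a global minimizer.

### B. Warm-Started DD-A and Its Theoretical Analysis

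Let $m\ge2$, and let $\mathcal K$ be a compact subset of the open hemisphere $\{a\in\mathbb R^m:\|a\|=1,\ a^Te_m>0\}$.

**Theorem 3.** Let $T:\mathcal K\to\mathcal K$ be continuous and without fixed points, and suppose that $T(\mathcal K)$ lies in the interior of $\mathcal K$ relative to the sphere. For every $\epsilon>0$, there are $\tau_0>0$ and a feasible instance, whose blocks are polynomials of degree at most two in $\ell(x_i)$, with the following property.

Run DD-A with any warm-started solver, any $\tau\ge\tau_0$, any $\lambda^{(0)}\in\mathcal K$, and initial warm starts satisfying $\ell(x_i)=0$. Then there are indices $0=k_0<k_1<\cdots$ and points $a_j\in\mathcal K$ such that:

1. $\|\lambda^{(k_j)}-a_j\|\le\epsilon$ and $\|a_{j+1}-T(a_j)\|\le\epsilon$ for all $j$;
2. for $k_j\le k\le k_{j+1}$, the iterate $\lambda^{(k)}$ is within $\epsilon$ of the segment $[a_j,T(a_j)]$;
3. $\inf_k\|\sum_ih_i(x_i^{(k)})\|>0$.

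*Proof:* See Appendix F.

The multipliers follow an $\epsilon$-pseudo-orbit of $T$ forever, and no limit point of the primal iterates is feasible. Example 2 shows that every continuous self-map of a cube can be put in the required form.

### C. A Restart Rule and Its Convergence Analysis

More memory prevents this behavior. Give block $i$ a finite archive $\mathcal B_i^{(0)}\subset\mathcal X$. At iteration $k$, the block performs three steps:

1. Choose a point of $\mathcal B_i^{(k)}$ that minimizes $L_i(\cdot,\lambda^{(k)})$ over the archive.
2. Compute a stationary point $x_i^{(k)}$ whose value is no larger.
3. Set $\mathcal B_i^{(k+1)}=\mathcal B_i^{(k)}\cup\{x_i^{(k)}\}$.

The archive plays the role of a column pool [15], and the analysis follows standard arguments for approximate subgradients [16].

**Statement 1.** Suppose that $0\in\operatorname{int}\sum_i\operatorname{conv}h_i(\mathcal B_i^{(0)})$. Under the above rule, $\{\lambda^{(k)}\}$ is bounded and approaches the set of maximizers of a concave function $q_\infty\ge q$. Moreover, let $l(k)$ be the first index with $\sum_{j=k}^{l(k)-1}\gamma^{(j)}\ge1$. Then

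$$\max_{k\le j\le l(k)}\|\lambda^{(j)}-\lambda^{(k)}\|\to0,\qquad\sum_{j=k}^{l(k)-1}\gamma^{(j)}g^{(j)}\to0.$$

*Proof:* See Appendix G.

By the Shapley–Folkman lemma [3], each block can therefore choose one of its outputs in this window so that the coupling residual is at most $m\max_i\operatorname{diam}h_i(\mathcal X)+o(1)$. The chosen points are stationary, up to an error $o(1)$, for the common multiplier $\lambda^{(k)}$.

## V. Comparisons

Table I summarizes the role of the solver for the problems of Section II. The results for stateless solvers treat the primal and dual methods alike, whereas a warm start separates them.

**Table I.** Behavior of the master iteration.

| Subproblem solver | Primal decomposition | Dual decomposition |
|---|---|---|
| Global | Objective decreases | Concave master function |
| Stateless and nonglobal | Arbitrary fields, PPAD-hard | Arbitrary fields, PPAD-hard |
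| Warm-started descent | Objective decreases | Arbitrary maps |
| Descent from the best stored point | Objective decreases | Concave master function in the limit |

## VI. Examples

**Example 1 (Descent from the Midpoint).** Take cubic blocks on an interval, as in [1, Example 4], with $\mathcal X=[-1,1]$. Let $S$ move downhill from $0$ and return the first stationary point it meets. This solver is semialgebraic. It is nonglobal, since it returns $1$ for all polynomials near $2x^3-10x^2-x$, whose global minimizer is $-1$.

Here universality has an explicit form. Consider the block

$$f(x)=-Rx^2+b(x^3-x),\qquad h(x)=w(x^3-x)+zx^3,$$

with $w,z\in\mathbb R^m$. For $\lambda$ in a bounded set and large $R$, its Lagrangian is strictly concave and has slope $-(w^T\lambda+b)$ at $0$. The block contributes $z\operatorname{sign}(w^T\lambda+b)$ to $G$, so it acts as one threshold neuron.

Two such blocks give $G(\lambda)=(-\operatorname{sign}\lambda_2,\operatorname{sign}\lambda_1)$, which circulates around the squares $|\lambda_1|+|\lambda_2|=s$. In each open quadrant, both outputs are strict local minimizers, and $G$ is the exact gradient of the master objective $q^\dagger$ of [1]. This objective rises by $2s$ along each side of the square and drops by $2s$ at each corner.

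**Example 2 (Maps of a Cube).** Let $F$ be a continuous self-map of $[0,1]^{m-1}$. Extend it to $[-1,2]^{m-1}$ by first projecting onto the unit cube. Embed two disjoint copies of the larger cube smoothly in the hemisphere, and let $T$ apply $F$ and exchange the copies. Then Theorem 3 applies. In particular, two coupling constraints suffice to follow pseudo-orbits of the logistic map $F(s)=4s(1-s)$.

## VII. Conclusion and Future Work

The choice of stationary points determines whether decomposition produces an optimization problem at the master level. Among stateless solvers satisfying Assumption 1, only the global ones preserve a gradient structure, and all others are universal. In dual decomposition, the previous solution is not enough memory to prevent arbitrary dynamics.

These are worst-case results. Theorem 1 gives no bound on the number of blocks, and $c/I$ may be very small for a nearly global solver. Quantifying this dependence remains open.

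## Appendix

### A. Proof of Lemma 1

Let $\Phi(p)\triangleq\min_{\mathcal X}p$. We use two observations. First, $u^T\omega_\delta(p)$ is an average of values of $u$ on $\mathcal X$. Second, stationarity is a closed condition in $(p,x)$ and $\mathcal X$ is compact, so $\omega$ is continuous at every polynomial with a unique stationary point.

*1) Proof of Lemma 1.1:* Suppose that every $J_\delta$ is symmetric everywhere. Then $\omega_\delta=\nabla\Phi_\delta$, where

$$\Phi_\delta(p)\triangleq\int_0^1p^T\omega_\delta(tp)\,dt\ \ge\ \Phi(p).$$

Fix $p$ and a global minimizer $x^*$. For large $M>0$, the strongly convex quadratic

$$Q(x)\triangleq p(x^*)+\nabla p(x^*)^T(x-x^*)+M\|x-x^*\|^2$$

satisfies $Q\ge p$ on $\mathcal X$. Hence

$$\Phi_\delta(Q)-\Phi_\delta(p)=\int_0^1(Q-p)^T\omega_\delta\big(p+t(Q-p)\big)\,dt\ge0.$$

For every $t>0$, the only stationary point of $tQ$ is $x^*$. By the second observation and dominated convergence, $\Phi_\delta(Q)\to Q(x^*)=\Phi(p)$ as $\delta\to0$. Since $\Phi(p)\le\Phi_\delta(p)\le\Phi_\delta(Q)$, we obtain $\Phi_\delta\to\Phi$ pointwise.

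The functions $\Phi_\delta$ are uniformly Lipschitz, so $\omega_\delta\to\nabla\Phi$ as distributions. Also $\omega_\delta\to\omega$ locally in $L^1$. Thus $\omega=\nabla\Phi$ a.e. Positive homogeneity of $\Phi$ now gives $p^T\omega(p)=\Phi(p)$ a.e., so $S$ is global, a contradiction.

*2) Proof of Lemma 1.2:* Suppose that $u^TJ_\delta(p)u\le0$ always. Integrating along segments and letting $\delta\to0$ gives

$$(p-p')^T\big(\omega(p)-\omega(p')\big)\le0$$

for all continuity points $p,p'$ of $\omega$. Let $x^*$ minimize $p$, and take $p'(x)=t\|x-x^*\|^2$ with $t>0$. This is a continuity point, and $\omega(p')=\varphi(x^*)$. Letting $t\to0$ yields $p^T\omega(p)\le p(x^*)$. By Assumption 1, $S$ is global, a contradiction. ∎

### B. Proof of Lemma 2

Closedness and invariance under positive scaling follow from Definition 4. In that definition, $c$ can be made rational at an arbitrarily small cost in accuracy. Concatenating $j$ instances from the open set multiplies $c$ by $j$. Any two fields in $\mathcal C(\mathcal K)$ can therefore be approximated with a common $c$, and concatenation then approximates their sum.

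Now fix $f$, $H$, $\delta$, and $r\in(0,1)$. Partition the support of $\rho_\delta$ into finitely many Borel sets $E_j$ of diameter at most $r$, and pick $a_j\in E_j$. Choose positive integers $n_j$, with sum $I$, such that

$$\sum_j\Big|\frac{n_j}I-\int_{E_j}\rho_\delta\Big|\le r.$$

For each $j$, take $n_j$ blocks satisfying the open conditions

$$\|H_i-H\|<r,\qquad\max_{\lambda\in\mathcal K}\|f_i+H_i\lambda-(f+a_j+H\lambda)\|<r.$$

Let $o_r(p)$ be the oscillation of $\omega$ on the open ball of radius $2r$ about $p$. For a block assigned to $E_j$, every $a\in E_j$, and every $\lambda\in\mathcal K$,

$$\|\omega(f_i+H_i\lambda)-\omega(f+H\lambda+a)\|\le o_r(f+H\lambda+a).$$

Let $\mathcal D\triangleq f+H\mathcal K+\operatorname{supp}\rho_\delta$, which is compact. Since $\omega$ is bounded, averaging gives

$$\sup_{\lambda\in\mathcal K}\Big\|\frac{G(\lambda)}I-H^T\omega_\delta(f+H\lambda)\Big\|\le Cr+\|H\|\,\|\rho_\delta\|_\infty\int_{\mathcal D}o_r,$$

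with $C$ independent of $r$. The functions $o_r$ are lower semicontinuous and uniformly bounded. They tend to zero a.e. by Assumption 1, so the right side tends to zero as $r\to0$. ∎

### C. Proof of Theorem 1

Suppose first that $S$ is global. By Fubini's theorem, for a.e. instance and a.e. $\lambda$, every subproblem is solved globally with probability one. Then $G(\lambda)$ is a supergradient of $q$, and hence equals $\nabla q(\lambda)$ a.e. Such fields cannot approximate the increasing field $v(\lambda)=\lambda$ on $[0,1]$, so $S$ is not universal.

Suppose now that $S$ is not global, and write $\mathcal C=\mathcal C(\mathcal K)$. All limits below are uniform on $\mathcal K$.

*Step 1: Constant and increasing linear fields.* Taking constant $h$ in Lemma 2 shows that $\mathcal C$ contains all constant fields. Take $\delta,p,u$ from Lemma 1.2, and let $w\in\mathbb R^m$. Lemma 2 with $f=p$ and $H=tuw^T$, $t>0$, shows that $\mathcal C$ contains

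$$\frac1t\,w\,u^T\big[\omega_\delta\big(p+t(w^T\lambda)u\big)-\omega_\delta(p)\big].$$

As $t\to0$, this tends to a positive multiple of $w\,w^T\lambda$. Hence $w\,w^T\lambda\in\mathcal C$.

*Step 2: All smooth gradients.* Fix $\delta$, and let $\sigma_0(s)\triangleq\ell^T\omega_\delta(s\ell)\in[0,1]$. Suppose that $x$ is stationary for $s\ell+a$, where $\|a\|\le\delta$. Testing Definition 1 at a minimizer or maximizer of $\ell$ gives $\ell(x)\le C/s$ for $s>0$ and $1-\ell(x)\le C/|s|$ for $s<0$. Thus $\sigma_0(+\infty)=0$ and $\sigma_0(-\infty)=1$.

By Lemma 2, $w\,\sigma_0(t(w^T\lambda-b))\in\mathcal C$ for all $t>0$ and $b\in\mathbb R$. Integrate in $b$ against a continuous, compactly supported function $\chi\ge0$, and let $t\to\infty$. This gives

$$w\int_{w^T\lambda}^\infty\chi(b)\,db\in\mathcal C.$$

On a compact interval, every $C^1$ function $\psi$ has the form $Ms+\text{const}+\int_s^\infty\chi$, with $M>0$ and $\chi=M-\psi'\ge0$ on that interval. By Step 1, $w\,\psi(w^T\lambda)\in\mathcal C$.

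Powers of affine functions span the polynomials, so $\mathcal C$ contains all polynomial gradients. By polynomial approximation in the $C^1$ norm, it contains the gradient of every smooth function on $\mathbb R^m$.

*Step 3: A line on which the curl is not constant.* Now take $\delta$ from Lemma 1.1, and define

$$\Omega_p(\tilde u,u)\triangleq\tilde u^TJ_\delta(p)u-u^TJ_\delta(p)\tilde u.$$

Choose $p_0,u_0,\tilde u_0$ with $\Omega_{p_0}(\tilde u_0,u_0)\ne0$. On the plane $p=p_0+su_0+t\tilde u_0$,

$$\Omega_p(\tilde u_0,u_0)=\partial_s(\tilde u_0^T\omega_\delta)-\partial_t(u_0^T\omega_\delta).$$

Since $\omega_\delta$ is bounded, the integral of this function over a square of side $R$ is $O(R)$. It is nonzero at $p_0$, so it cannot be constant on the plane.

Choose two points $p$ and $p+u$ of the plane at which it differs, and complete $u$ to a basis $(u,\tilde u)$ of the plane's direction space. Changing the basis multiplies $\Omega$ by a nonzero determinant. Hence $s\mapsto\Omega_{p+su}(\tilde u,u)$ is nonconstant. It is also bounded, because $J_\delta$ is bounded.

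*Step 4: All continuous fields.* Fix $w,z\in\mathbb R^m$ and $b\in\mathbb R$. Put $s=w^T\lambda+b$ and

$$H_t\triangleq uw^T+t\,\tilde uz^T,\qquad V_t(\lambda)\triangleq H_t^T\omega_\delta(p+bu+H_t\lambda).$$

Lemma 2 gives $V_t\in\mathcal C$. The field $V_0=w\,u^T\omega_\delta(p+su)$ is a smooth gradient, so $-V_0\in\mathcal C$ by Step 2. Therefore $\mathcal C$ contains

$$\lim_{t\downarrow0}\frac{V_t-V_0}t=zA(s)+(z^T\lambda)B'(s)\,w,$$

where

$$A(s)\triangleq\tilde u^T\omega_\delta(p+su),\qquad B(s)\triangleq\int_0^su^TJ_\delta(p+s'u)\tilde u\,ds'.$$

Adding the gradient of $-(z^T\lambda)B(w^T\lambda+b)$ gives

$$z\,\sigma(w^T\lambda+b)\in\mathcal C,\qquad\sigma\triangleq A-B.$$

The function $\sigma$ does not depend on $w$, $z$, or $b$. Its derivative is $\Omega_{p+su}(\tilde u,u)$, which is bounded and nonconstant, so $\sigma$ is not a polynomial.

For a continuous nonpolynomial $\sigma$, the functions $\sigma(w^T\lambda+b)$ span a dense subspace of $C(\mathcal K)$ [17]. Since $z$ is arbitrary, $\mathcal C$ contains every continuous field.

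*Step 5: Feasibility.* Shrink the open set of instances so that it is bounded. For each $j\le m$, add the two blocks $(f,h)=(M'\ell,\pm M\ell e_j)$, where $M'>M\max_{\mathcal K}\|\lambda\|$. For $\lambda\in\mathcal K$, their stationary points have $\ell=0$, so they contribute nothing to $G$. By the stationarity estimate in Step 2, their contribution is uniformly small after a small perturbation.

To construct a feasible point, fix the original variables and set $\ell=1/2$ in the blocks with a minus sign. Let each block with a plus sign range over a segment from $\ell=0$ to $\ell=1$. For large $M$, the $j$-th constraint is negative at one end of the $j$-th segment and positive at the other, whatever the positions on the other segments. These signs survive small perturbations. The Poincaré–Miranda theorem gives a feasible point. ∎

### D. Proof of Corollary 1

Let $\mathcal K'$ be the closed $\epsilon$-neighborhood of $\bigcup_{0\le t\le\bar t}\phi_t(\mathcal K)$. Use Theorem 1 to approximate $v$ on $\mathcal K'$ with error $\eta$.

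Put $s_j=c\gamma^{(j)}/\tau$, and let $E_j$ be the tracking error at iteration $j$, so that $E_k=0$. As long as $E_j\le\epsilon$, the iterate lies in $\mathcal K'$ and

$$E_{j+1}\le(1+Cs_j)E_j+s_j(\eta+Cs_j),$$

where $C$ depends only on $v$ and $\mathcal K'$. Hence $E_j\le\bar t\,e^{C\bar t}(\eta+Cc/\tau)$ up to time $\bar t$. Choosing first $\eta$ and then $\tau_0$ makes this at most $\epsilon$, which closes the induction.

For PD-A, approximate $-v$ and take $\mathcal K'\subset\operatorname{int}\mathcal Y$. The projection in (2) is then inactive on $\mathcal K'$ for large $\tau$, and the same argument applies. ∎

### E. Proof of Theorem 2

We reduce from Pure-Circuit. Its input is a circuit on $m$ nodes, possibly with cycles, in which each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to the following rules.

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
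- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

This problem is PPAD-complete even when all in-degrees and out-degrees are at most two [18, Corollary 2.3].

Assign an affine function $v_j$ to each node. For the output of a NOT or NOR gate, let $v_j(\lambda)$ be $1/4$ minus the sum of the input coordinates. For the outputs of a PURIFY gate with input $i$, use $\lambda_i-1/4$ and $\lambda_i-3/4$. Decode $\lambda_j\le0$ as $0$, $\lambda_j\ge1$ as $1$, and all other values as $\bot$.

On the box $\mathcal Z\triangleq[-1/4,5/4]^m$, we have $|v_j|\le3$. A point of $\mathcal Z$ decodes to a solution whenever

$$v_j\ge\tfrac14\ \Rightarrow\ \lambda_j\ge1,\qquad v_j\le-\tfrac14\ \Rightarrow\ \lambda_j\le0\qquad\text{for all }j.\tag{4}$$

The rules for inputs in $\{0,1\}$ follow by substitution. For PURIFY, the first output is $1$ if $\lambda_i\ge1/2$, and the second is $0$ if $\lambda_i\le1/2$.

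Take the minus sign below for part 1) and the plus sign for part 2). By Theorem 1, there is a fixed instance with two master coordinates whose field $G^0$ satisfies

$$\|G^0(s,t)/c-(\pm t,0)\|\le1/48\quad\text{on }[-3,3]^2.$$

For each node $j$, take a copy and substitute $(s,t)=(\lambda_j,v_j(\lambda))$. The substitution is affine, so it produces blocks as in Definition 2. Their total field is

$$\hat G(\lambda)=\sum_j\Big(G^0_1(\lambda_j,v_j(\lambda))\,e_j+G^0_2(\lambda_j,v_j(\lambda))\,\nabla v_j\Big).$$

Each coordinate occurs in at most two functions $v_j$, with coefficient $\pm1$. Hence

$$\|\hat G\mp cv\|_\infty\le c/16\quad\text{on }\mathcal Z.\tag{5}$$

Set $\epsilon=c/8$.

*1) Primal problem:* Use $G=\hat G$. Conditions (3) and (5) imply (4), which proves hardness. By Brouwer's theorem, $y\mapsto\operatorname{P}_{[0,1]^m}(y+v(y))$ has a fixed point. By (5), this point is $\epsilon/2$-stationary.

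For the last assertion of the theorem, start from $y=0$. In each round, solve the subproblems and flip one coordinate of $y\in\{0,1\}^m$ that violates (3). The objective is affine in $y$, so each flip decreases it by more than $\epsilon$. Solving the subproblems again does not increase it. Its range has length $O(m)$, which bounds the number of rounds.

*2) Dual problem:* Since $\omega$ is bounded, $\|\hat G\|_\infty\le B$ on $\mathbb R^m$ for a constant $B$ independent of the circuit. Put $M=4(B+3c)$. For each $j$, add two convex blocks with Lagrangians

$$M\big(\ell^2/2+\lambda_j\ell\big)\quad\text{and}\quad M\big(\ell^2/2+(1-\lambda_j)\ell\big).$$

The master field becomes $G=\hat G+W$, where

$$W_j(\lambda)=M\big(\operatorname{P}_{[0,1]}(-\lambda_j)-\operatorname{P}_{[0,1]}(\lambda_j-1)\big).$$

If $\|G(\lambda)\|_\infty\le\epsilon$, then $\|W(\lambda)\|_\infty<M/4$, so $\lambda\in\mathcal Z$. By (5), $v_j\ge1/4$ forces $W_j<0$, and $v_j\le-1/4$ forces $W_j>0$. This gives (4).

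Finally, the continuous field $cv+W$ points inward on every face of $\mathcal Z$, so it has a zero there. At that zero, $\|G\|_\infty\le\epsilon/2$. In both parts, the slack $\epsilon/2$ permits rounding to a solution with $O(1)$ bits per coordinate. ∎

### F. Proof of Theorem 3

We build two-state relays, in the sense of hysteresis theory [19], that carry the multiplier along chords of the unit ball.

*1) Parameters:* Let $\kappa\triangleq\min_{\mathcal K}a^Te_m\in(0,1]$ and $D\triangleq\min_{\mathcal K}\|T(a)-a\|\in(0,2]$. Make the following choices in order.

- Choose $\theta>0$ so small that $R\triangleq2\sqrt\theta(1+1/\kappa)$ satisfies $2R\le\min\{\epsilon,D\}$, and every $\lambda$ within $R$ of $T(\mathcal K)$ is nonzero with $\lambda/\|\lambda\|\in\mathcal K$. In particular, $8\sqrt\theta\le D$.
- Put $\zeta=\theta/50$. Choose $r\in(0,\zeta]$ such that $\|a-a'\|\le r$ implies $\|T(a)-T(a')\|\le\zeta$.
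- Choose $\eta>0$ with $2\sqrt{2\eta}+12\eta/\theta\le r$, and a finite $\sqrt\eta$-net $\mathcal A\subset\mathcal K$ of $\mathcal K$.
- Put $\tau_0=\max\{8|\mathcal A|/\theta,\ 4\zeta/\eta\}$.

*2) Blocks:* For each $a\in\mathcal A$, define

$$\alpha_a(\lambda)\triangleq1-\eta-a^T\lambda,\qquad\beta_a(\lambda)\triangleq1-\theta-T(a)^T\lambda.$$

Relay $a$ is the block with Lagrangian

$$L_a(x,\lambda)=\alpha_a(\lambda)(2s-s^2)-\beta_a(\lambda)s^2,\qquad s=\ell(x).$$

It is *off* if $s=0$, in which case it contributes $0$ to $g^{(k)}$. It is *on* if $s=1$, in which case it contributes $T(a)-a$.

Add one block with $f=0$ and $h=\zeta e_m$. Also add the blocks of Appendix C, Step 5, chosen for the unit ball. These make the instance feasible and contribute nothing while $\|\lambda\|\le1$.

For $\|\lambda\|\le1$, we have

$$\alpha_a\le0\ \Rightarrow\ \|\lambda-a\|\le\sqrt{2\eta},\qquad\beta_a\le0\ \Rightarrow\ \|\lambda-T(a)\|\le\sqrt{2\theta}.\tag{6}$$

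The two events are incompatible, since $\sqrt{2\eta}+\sqrt{2\theta}<D$.

Stationarity in $x$ is equivalent to stationarity in $s\in[0,1]$, and $\partial_sL_a=2\alpha_a(1-s)-2\beta_as$. If $\alpha_a<0$, the only stationary value is $s=1$. If $\beta_a<0$, it is $s=0$. Otherwise both endpoints are stationary. Inside the unit ball, every warm-started solver therefore follows the same rule: the relay is on if $\alpha_a<0$, off if $\beta_a<0$, and unchanged otherwise.

We also have

$$\lambda/\|\lambda\|\in\mathcal K\ \text{ and }\ \|\lambda\|\ge1-\eta/4\quad\Rightarrow\quad\alpha_a(\lambda)<0\text{ for some }a\in\mathcal A.\tag{7}$$

Indeed, a nearest net point satisfies $a^T\lambda\ge(1-\eta/2)(1-\eta/4)>1-\eta$.

Call iteration $k$ a *launch* if $\|\lambda^{(k)}\|\le1$, all relays are off before its subproblems are solved, and some relay is on afterwards. By (7), iteration $0$ is a launch.

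*3) Motion along a chord:* Consider a launch $k$ at which relay $a$ turns on. Put $b=T(a)$ and $\Delta=\|b-a\|\in[D,2]$. By (6), $\|\lambda^{(k)}-a\|\le\sqrt{2\eta}\le\zeta$. Call relay $a'$ *near* if $\|a'-a\|\le r$.

Let $n_j$ be the number of relays that are on after the solve at iteration $j$. We claim that, for every $l\ge k$ up to and including the first index with $n_l=0$,

$$\lambda^{(l)}=\lambda^{(k)}+tw,\qquad\|w-(b-a)\|\le3\zeta,\qquad(1-t)\Delta^2\ge\theta,\tag{8}$$

where $t=\sum_{j=k}^{l-1}\gamma^{(j)}n_j/\tau$ and $w$ depends on $l$. We also claim that $\|\lambda^{(l)}\|\le1$ and that only near relays are on.

We argue by induction. Condition (8) holds at $l=k$ with $w=b-a$. Suppose that it holds at $l$. Since $a^T(b-a)=-\Delta^2/2$, we have

$$w^T\lambda^{(k)}\le-\Delta^2/2+5\zeta,\qquad\|w\|^2\le\Delta^2+15\zeta.$$

Consequently,

$$\|\lambda^{(l)}\|^2\le1-t\big((1-t)\Delta^2-25\zeta\big)\le1-t\theta/2.\tag{9}$$

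Thus $\lambda^{(l)}$ lies in the unit ball. If $\alpha_{a'}(\lambda^{(l)})<0$, then $\|\lambda^{(l)}\|^2>1-2\eta$, so (9) gives $t<4\eta/\theta$. By (6) and $\|w\|\le3$,

$$\|a'-a\|\le2\sqrt{2\eta}+12\eta/\theta\le r.$$

Hence only near relays can turn on.

By (8), $\lambda^{(l)}$ is within $4\zeta$ of the chord point $a+t(b-a)$. Every near relay $a'$ therefore satisfies

$$T(a')^T\lambda^{(l)}\ge1-(1-t)\Delta^2/2-5\zeta.$$

If $(1-t)\Delta^2\le3\theta/2$, the right side exceeds $1-\theta$, and all relays are off. So $n_l\ge1$ implies $(1-t)\Delta^2>3\theta/2$. In that case $t$ increases by at most $|\mathcal A|/\tau\le\theta/8$, which preserves the last inequality in (8). Moreover, $\|g^{(l)}/n_l-(b-a)\|\le3\zeta$, because only near relays are on. This proves (8) at $l+1$ and completes the induction.

Since $t\le1$ and $\sum\gamma^{(j)}=\infty$, an index with $n_l=0$ is reached. At that index a near relay has just turned off. By (6), the corresponding iterate $\lambda'$ satisfies

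$$\|\lambda'-b\|\le\sqrt{2\theta}+\zeta\le2\sqrt\theta.$$

*4) The next launch:* While all relays are off, the iterates have the form $\lambda=\lambda'+\xi e_m$ with $\xi\ge0$. If such a point lies in the unit ball, then

$$1\ge b^T\lambda\ge1-2\sqrt\theta+\xi\kappa.$$

It follows that $\|\lambda-b\|\le R$ and hence $\lambda/\|\lambda\|\in\mathcal K$. If no relay turns on at this point, (7) gives $\|\lambda\|<1-\eta/4$. The next step has length at most $\zeta/\tau\le\eta/4$, so the next iterate also lies in the ball.

Since $\xi$ is bounded and $\sum\gamma^{(j)}=\infty$, another launch must occur. Any relay that turns on there has its label within $R+\sqrt{2\eta}\le\epsilon$ of $T(a)$.

Let $k_j$ be the successive launches, and let $a_j$ be a relay that turns on at $k_j$. The estimates above prove 1) and 2). Finally, $\|g^{(k)}\|=\zeta$ when all relays are off, and $\|g^{(k)}\|\ge D-3\zeta>0$ otherwise. This proves 3). ∎

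### G. Proof of Statement 1

Define the concave function

$$q_k(\lambda)\triangleq\sum_i\min_{x\in\mathcal B_i^{(k+1)}}L_i(x,\lambda).$$

The points $x_i^{(k)}$ attain these minima at $\lambda^{(k)}$, so $g^{(k)}$ is a supergradient of $q_k$ there.

The interiority assumption gives $q_k(\lambda)\le C-r\|\lambda\|$, with $C$ and $r>0$ independent of $k$. Since the $f_i$ are bounded, $(g^{(k)})^T\lambda^{(k)}\le C'-r\|\lambda^{(k)}\|$. The vectors $g^{(k)}$ are bounded, so (1) decreases $\|\lambda^{(k)}\|$ outside a fixed ball. The iterates are therefore bounded.

The functions $q_k$ are uniformly Lipschitz, nonincreasing in $k$, and at least $q$. They converge uniformly on compact sets to a concave function $q_\infty\ge q$, whose set $\Lambda$ of maximizers is nonempty and compact. For $\lambda'\in\Lambda$, the supergradient inequality gives

$$\|\lambda^{(k+1)}-\lambda'\|^2\le\|\lambda^{(k)}-\lambda'\|^2-\frac{2\gamma^{(k)}}\tau\Big(\max q_\infty-q_\infty(\lambda^{(k)})-\epsilon_k\Big),\tag{10}$$

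where

$$\epsilon_k\triangleq q_k(\lambda^{(k)})-q_\infty(\lambda^{(k)})+\frac{\gamma^{(k)}\|g^{(k)}\|^2}{2\tau}\to0.$$

Outside any fixed neighborhood of $\Lambda$, the squared distance to $\Lambda$ eventually decreases by a fixed multiple of $\gamma^{(k)}$ at each step. The step lengths tend to zero and $\sum\gamma^{(k)}=\infty$, so $\operatorname{dist}(\lambda^{(k)},\Lambda)\to0$.

Now sum (10) over the window, with $\lambda'=\operatorname{P}_\Lambda(\lambda^{(k)})$. For $k\le j\le l(k)$, this gives

$$\|\lambda^{(j)}-\lambda'\|^2\le\operatorname{dist}(\lambda^{(k)},\Lambda)^2+\frac4\tau\sup_{i\ge k}\epsilon_i\to0.$$

The first limit in the statement follows. The second follows from $\sum_{j=k}^{l(k)-1}\gamma^{(j)}g^{(j)}=\tau(\lambda^{(l(k))}-\lambda^{(k)})$. ∎
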